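# On the Sample Complexity of Learning for Spiking Neurons with Arbitrary Dendrites

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how many spike patterns a neuron governed by the compartmental cable equation can classify in all possible ways with a voltage margin $\gamma$. The dendrite may have any size and shape, and it may carry any number of conductance-based synapses with any weights, delays, and pulse shapes. The answer is decided by the current-voltage curves of the membrane, which we take to be instantaneous.

Let $N$ be the number of input neurons times the number of possible spike times. If no ion channel has a region of negative slope, the fat-shattering dimension is $O(N\gamma^{-2}\log(N/\gamma))$, however many parameters the neuron has. Rectifying synapses replace $N$ by $N^2$. Both bounds are tight up to the logarithm, unless the margin is very small. In contrast, any one type of channel with a region of negative slope raises the dimension to at least $2^N-1$ at a constant margin. Negative slope conductance is thus necessary and sufficient for the robust capacity of a neuron to keep growing with its dendrite up to this exponential limit. For feedforward networks without negative slopes or rectifying synapses, we obtain a bound that is almost linear in the number of connections and independent of the depth.

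**Keywords:** spiking neurons, dendritic computation, cable equation, negative slope conductance, fat-shattering dimension

## 1 Introduction

Synapses on a dendrite do not add their effects. Each of them opens a conductance, and so changes the way the others act on the soma [8, 9]. Voltage-dependent channels contribute further nonlinearities. For the theory of learning, the question is how much richer these interactions make a neuron, and hence how many more examples are needed to train it.

Bounds on the VC dimension of spiking neurons with linear summation are due to Zador and Pearlmutter [18] and to Maass and Schmitt [12]. Schmitt [15] represented nonlinear interactions by rational functions of bounded degree. For networks with $W$ parameters he obtained the pseudo-dimension $\Theta(W\log W)$ at constant depth and $\Theta(W^2)$ in general. He closed by asking how general a model can be and still admit such small and tight bounds. The storage capacity of dendrites has also been estimated in two-layer abstractions, by counting [13] and by the replica method [10]. Cazé, Humphries, and Gutkin [4] showed in such an abstraction that saturating branches, like spiking ones, suffice for all monotone Boolean functions. Recent Rademacher bounds for spiking networks [19] depend on parameter norms and grow exponentially with depth and duration.

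We take up Schmitt's question for the biophysical model from which the abstractions are derived, and we place no limit on the number of parameters. We ask instead that the soma decide with a voltage margin $\gamma$, as a neuron exposed to noise must. Suppose that $n$ input neurons can fire at $T$ possible times, and let $N=nT$. Our results on the fat-shattering dimension at scale $\gamma$ are as follows.

| Channels | Synapses | Lower bound | Upper bound |
|---|---|---|---|
| leak only | ohmic | $\Omega(N/\gamma^2)$ | $O(N/\gamma^2)$ |
| any monotone ones | ohmic | $\Omega(N/\gamma^2)$ | $O(N\gamma^{-2}\log(N/\gamma))$ |
| any monotone ones | ohmic and rectifying | $\Omega(N^2/\gamma^2)$ | $O(N^2\gamma^{-2}\log(N/\gamma))$ |
| at least one not monotone | ohmic | $2^N-1$ | $2^N$ |

The upper bounds hold for all $\gamma\le 1/2$, and the first three lower bounds for $n^{-1/2}\le\gamma\le 1/60$. The last lower bound holds for all $\gamma$ below a constant that depends only on the channel. To our knowledge, these are the first sample complexity bounds for the cable model that are independent of the size of the dendrite.

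The main difficulty lies in the second and third upper bounds. Signals flow back and forth in continuous time, so a dendrite composes nonlinear maps to unbounded depth, and the input acts multiplicatively at every stage. The peeling method of Golowich, Rakhlin, and Shamir [6] loses the square root of the depth. Their depth-independent bounds have a slower rate and do not cover multiplicative inputs. We use exponential moments as they do, but peel off one input variable at a time. A Gaussian change of variables disposes of everything that happens between two such steps.

Section 2 defines the model and Section 3 the complexity measures. Monotone currents are treated in Section 4, regenerative currents in Section 5, and networks in Section 6. Sections 7 and 8 discuss the results and what remains open.

## 2 Spiking Neurons with Arbitrary Dendrites

An *input pattern* is an element $x$ of $X=\{0,1\}^N$. Its coordinates are indexed by pairs $\ell=(i,\tau)$, and $x_{i,\tau}=1$ means that input neuron $i\in\{1,\dots,n\}$ fires at time $\tau\in\{0,\dots,T-1\}$. The unit of time is thus the precision of spike timing. Voltages are scaled so that the resting and synaptic reversal potentials lie in $[0,1]$.

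A *channel* is a Lipschitz function $f:\mathbb R\to\mathbb R$ that gives an outward current as a function of the voltage. By convention, it is continued beyond the physiological range so as to be nondecreasing on $(-\infty,0]$ and on $[1,\infty)$. A channel is *monotone* if it is nondecreasing everywhere, and *regenerative* otherwise. A regenerative channel is one with a region of negative slope conductance.

Let $\mathcal C$ be a set of channels. A *neuron over* $\mathcal C$ has a finite set of compartments, one of which is the soma. They are joined by axial conductances $a_{uv}=a_{vu}\ge0$. Compartment $v$ has a capacitance $c_v>0$, a constant current $\beta_v\in\mathbb R$, and a membrane current $f_v$. The function $f_v$ is a nonnegative linear combination of the identity (the leak) and finitely many members of $\mathcal C$.

Each compartment carries finitely many synapses. Synapse $s$ has a presynaptic neuron $i(s)$, a weight $w_s\ge0$, a real delay $d_s\ge0$, and a pulse $h_s:\mathbb R\to[0,\infty)$. The pulse is bounded, piecewise continuous, and zero on $(-\infty,0]$. The conductance of the synapse is
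$$g_s(t)=w_s\sum_{\tau=0}^{T-1}x_{i(s),\tau}\,h_s(t-\tau-d_s).$$
The synapse also has a current-voltage curve $\varphi_s$. The potentials obey the compartmental cable equation [8]
$$c_v\dot V_v=\sum_u a_{uv}(V_u-V_v)-f_v(V_v)+\beta_v-\sum_{s\text{ on }v}g_s(t)\,\varphi_s(V_v).\tag{1}$$
The neuron starts at rest. This means that $V_v(0)=r_v\in[0,1]$, where $(r_v)$ is an equilibrium of (1) for $x=0$.

A synapse is *ohmic* if $\varphi_s(V)=V-E_s$ with $E_s\in[0,1]$. This is the usual conductance-based synapse, and it covers excitation, inhibition, and shunting. We call a synapse on $v$ *rectifying* if $\varphi_s$ is any nondecreasing Lipschitz function with $\varphi_s(r_v)=0$.

The neuron computes the function $F(x)=V_{\rm soma}(T)$. We write $\mathcal F(\mathcal C)$ for the class of functions computed by all neurons over $\mathcal C$ with ohmic synapses, and $\mathcal F^*(\mathcal C)$ when rectifying synapses are allowed as well. The class $\mathcal F(\emptyset)$ corresponds to *passive* dendrites. Only $n$, $T$, and $\mathcal C$ are fixed in these classes. Output spikes arise from comparing the somatic potential with a threshold $\theta\in[0,1]$, as described in Section 6.

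## 3 Fat-Shattering Dimension and Gaussian Width

A class $\mathcal F$ of real functions *$\gamma$-shatters* a set $S$ if there are numbers $\theta_x$, $x\in S$, with the following property. For every $\sigma\in\{-1,1\}^S$, some $F\in\mathcal F$ satisfies $\sigma_x(F(x)-\theta_x)\ge\gamma$ for all $x\in S$. The *fat-shattering dimension* $\operatorname{fat}_\gamma(\mathcal F)$ is the largest size of such a set. It is the scale-sensitive form of the pseudo-dimension, and it governs the number of examples needed for regression and for classification with a margin [1, 3].

Let $G=(G_x)_{x\in S}$ be a vector of independent standard normal variables. The *Gaussian width* of $\mathcal F$ on $S$ is
$$\omega_S(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\sum_{x\in S}G_xF(x).$$
Subtracting $\theta_x$ from $F(x)$ does not change this expectation. If $S$ is $\gamma$-shattered, choosing $F$ according to the signs of $G$ therefore gives
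$$\omega_S(\mathcal F)\ge\sqrt{2/\pi}\;\gamma\,|S|.\tag{2}$$

## 4 Dendrites with Monotone Currents

We begin with the upper bounds. Their tightness is shown in the second half of the section.

**Theorem 1.** *Let $\mathcal C$ be any set of monotone channels and let $0<\gamma\le1/2$. Then*

(a) $\operatorname{fat}_\gamma(\mathcal F(\emptyset))=O(N/\gamma^2)$,

(b) $\operatorname{fat}_\gamma(\mathcal F(\mathcal C))\le 60\,N\gamma^{-2}\ln(35N/\gamma)$,

(c) $\operatorname{fat}_\gamma(\mathcal F^*(\mathcal C))\le 60\,N(N+1)\gamma^{-2}\ln(35N(N+1)/\gamma)$.

*The same bounds hold for the classes of functions $F-\theta$ with an adjustable threshold $\theta\in[0,1]$.*

The proof first reduces the cable equation to three operations on functions $u:X\to[-1,1]$. It then bounds the Gaussian width of everything these operations can produce. Let $A_\ell=\{x\in X:x_\ell=1\}$.

- A *mixture* of $u$ and $u'$ is $pu+(1-p)u'$ with $0\le p\le1$.
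- The *reset* $R_{\ell,e}u$, for $e\in\{-1,1\}$, equals $e$ on $A_\ell$ and $u$ elsewhere.
- A *compression* of $u$ on a set $B\subseteq X$ equals $\psi\circ u$ on $B$ and $u$ elsewhere. Here $\psi:\mathbb R\to\mathbb R$ is any strictly increasing 1-Lipschitz function with $\psi(0)=0$.

For a family $\mathcal B$ of subsets of $X$, consider the functions obtained from the zero function by finitely many mixtures, resets, and compressions on members of $\mathcal B$. Let $\mathcal K(\mathcal B)$ be their closure in $\mathbb R^X$. The operations are continuous, so $\mathcal K(\mathcal B)$ is closed under them. By mixing, it is also closed under $R_{\ell,e}$ for all $e\in[-1,1]$. By taking limits, we may also use functions $\psi$ that are only nondecreasing. Put
$$\mathcal K_0=\mathcal K(\emptyset),\qquad \mathcal K_1=\mathcal K(\{X\}),\qquad \mathcal K_2=\mathcal K(\{X,A_1,\dots,A_N\}).$$

**Lemma 2.** *Let $\mathcal C$ consist of monotone channels. If $F$ belongs to $\mathcal F(\emptyset)$, $\mathcal F(\mathcal C)$, or $\mathcal F^*(\mathcal C)$, then $F-r_{\rm soma}$ belongs to $\mathcal K_0$, $\mathcal K_1$, or $\mathcal K_2$, respectively.*

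*Proof.* Put $U_v=V_v-r_v$, $\tilde f_v(y)=f_v(r_v+y)-f_v(r_v)$, and $\tilde\varphi_s(y)=\varphi_s(r_v+y)$ for $s$ on $v$. Subtracting the equilibrium condition from (1) gives
$$c_v\dot U_v=\sum_ua_{uv}(U_u-U_v)-\tilde f_v(U_v)-\sum_{s\text{ on }v}g_s(t)\tilde\varphi_s(U_v),\qquad U(0)=0.$$
Divide $[0,T]$ into steps of length $\Delta$. In each step, freeze $U$ on the right-hand side and integrate over $t$. The right-hand side is Lipschitz in $U$, uniformly in $t$, and bounded on bounded sets. The error per step is thus $O(\Delta^2)$, and by Gronwall's inequality this Euler scheme converges as $\Delta\to0$.

Regard each $U_v$ in the scheme as a function of $x$. We claim that one step adds to $U_v$ a fixed number of terms $p\,(u-U_v)$, where $0\le p=O(\Delta)$ and $u$ comes from the current iterates by at most one permitted operation.

The axial terms already have this form. Let $L$ exceed the Lipschitz constants of all the curves. For the membrane current,
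$$-\tilde f_v(U_v)=L\,(\psi(U_v)-U_v),\qquad\text{where }\psi(y)=y-\tilde f_v(y)/L .$$
Since $\tilde f_v$ is nondecreasing and vanishes at $0$, the function $\psi(U_v)$ is a compression on $X$. In the passive case $\psi$ is linear, and $\psi(U_v)$ is a mixture of $U_v$ and $0$.

Each synaptic term is a sum of expressions $-p\,x_\ell\tilde\varphi_s(U_v)$, with $p$ independent of $x$. For an ohmic synapse,
$$-x_\ell\tilde\varphi_s(U_v)=R_{\ell,e}U_v-U_v,\qquad\text{where }e=E_s-r_v\in[-1,1].$$
For a rectifying synapse, $-x_\ell\tilde\varphi_s(U_v)=L(u-U_v)$, where $u$ is the compression of $U_v$ on $A_\ell$ by $y\mapsto y-\tilde\varphi_s(y)/L$. This proves the claim.

For small $\Delta$ the coefficients sum to at most $1$. The new $U_v$ is then a convex combination of the old $U_v$ and the functions $u$. Hence all iterates lie in the stated class, and so does their limit. □

The next lemma concerns the maximizer of a Gaussian process. It says that a vector which depends monotonically on the maximizer is unlikely to have a large negative correlation with the noise. The change of variables is of Cameron–Martin type. A related device is used to analyze objective perturbation in private learning [5].

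**Lemma 3.** *Let $Z$ and $D$ be finite nonempty subsets of $\mathbb R^m$ with $0\in D$, and let $P:Z\to\mathbb R$. Put $\Phi(y)=\max_{z\in Z}(\langle y,z\rangle+P(z))$, and let $z(y)$ be the maximizer, which is unique for almost all $y$. For each $z\in Z$, fix some $\eta(z)\in D$ that maximizes $\langle\eta,z\rangle$ over $D$. If $G$ is standard normal, $\eta=\eta(z(G))$, and $\lambda>0$, then*
$$\mathbb E\exp\Big(\lambda\Phi(G)-\lambda\langle G,\eta\rangle-\tfrac12\lambda^2\|\eta\|_2^2\Big)\le\mathbb E\exp(\lambda\Phi(G)).$$

*Proof.* Let $\Omega_z$ be the open set of those $y$ for which $z$ is the unique maximizer. These sets cover $\mathbb R^m$ up to finitely many hyperplanes. If $y\in\Omega_z$ and $y'\in\Omega_{z'}$ with $z\ne z'$, then adding the two optimality conditions gives $\langle y-y',z-z'\rangle>0$. In the same way, $\langle\eta(z)-\eta(z'),z-z'\rangle\ge0$. Therefore $y+\lambda\eta(z)\ne y'+\lambda\eta(z')$, so the translates $\Omega_z+\lambda\eta(z)$ are pairwise disjoint.

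Since $0\in D$, we have $\langle\eta(z),z\rangle\ge0$, and hence $\Phi(y+\lambda\eta(z))\ge\Phi(y)$ for $y\in\Omega_z$. Let $\phi$ be the standard normal density. The left-hand side of the claim equals
$$\sum_z\int_{\Omega_z}e^{\lambda\Phi(y)}\phi(y+\lambda\eta(z))\,dy\ \le\ \sum_z\int_{\Omega_z+\lambda\eta(z)}e^{\lambda\Phi(y)}\phi(y)\,dy.$$
By disjointness, this is at most the right-hand side of the claim. □

**Lemma 4.** *Let $|\mathcal B|=q\ge1$ and $\Lambda=qN$. For every $S\subseteq X$ of size $m\ge1$,*
$$\omega_S(\mathcal K(\mathcal B))\le2\sqrt{m\Lambda\ln(40\,m\Lambda)}.$$

*Proof.* Consider a finite sequence $u_0=0,u_1,u_2,\dots$ in which each later function comes from earlier ones by one of the three original operations. The union of all such sequences is dense in $\mathcal K(\mathcal B)$, and any two can be concatenated. By separability and monotone convergence, it suffices to bound the width of one such sequence.

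Fix $\lambda>0$ and define $b$ by $e^{\lambda b}=4qm$. For $J\subseteq S$ and $z\in\mathbb R^J$ put
$$H_J(z)=\sum_{x\in J}\Big(G_xz_x+\frac\lambda2|z_x|\Big)+b\sum_{B\in\mathcal B}\ \sum_{\sigma=\pm1}\ \max_{x\in B\cap J}(\sigma z_x)_+ ,$$
where $y_+=\max\{y,0\}$ and an empty maximum is $0$. The function $H_J$ is convex. Let $Z_J$ be the set of restrictions of the $u_i$ to $J$, and put
$$\Phi_J=\max_{z\in Z_J}H_J(z),\qquad \mu_J=\mathbb E\,e^{\lambda\Phi_J}.$$
We derive a recursion for $\mu_J$. In what follows, $z\in Z_J$ denotes the almost surely unique maximizer.

*Step 1: the level sets of the maximizer.* For $I\subseteq J$ and $\sigma=\pm1$, define $h_\sigma(\emptyset)=0$ and otherwise
$$h_\sigma(I)=\sigma\sum_{x\in I}G_x+\frac\lambda2|I|+b.$$
Let $\mathcal E$ be the event that the maximizer is unique and that
$$h_\sigma(\{x\in B\cap J:\sigma z_x>t\})\ge0\qquad\text{for all }B\in\mathcal B,\ \sigma=\pm1,\ t\ge0 .\tag{3}$$
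Fix $B$, $\sigma$, and $k\in\{1,\dots,m\}$. Apply Lemma 3 with $D$ consisting of $0$ and the vectors $\sigma\mathbf 1_I$ for $I\subseteq B\cap J$, $|I|=k$. Suppose that (3) fails for this $B$ and $\sigma$ on a level set $I$ of size $k$. The values of $\sigma z$ on $I$ are positive and exceed all its other values on $B\cap J$. Hence $\eta(z)=\sigma\mathbf 1_I$, and the failure means that
$$-\lambda\langle G,\eta\rangle-\tfrac12\lambda^2\|\eta\|_2^2>\lambda b.$$
By Lemma 3, this event contributes at most $e^{-\lambda b}\mu_J$ to the expectation $\mu_J$. There are $2qm$ triples $(B,\sigma,k)$, so the complement of $\mathcal E$ contributes at most $\mu_J/2$. Thus
$$\mu_J\le2\,\mathbb E\big[e^{\lambda\Phi_J}\mathbf 1_{\mathcal E}\big].\tag{4}$$

*Step 2: the origin of the maximizer.* Assume $\mathcal E$, and let $u$ be the first member of the sequence whose restriction to $J$ is $z$. We claim that either $u=u_0$, or $u$ is obtained by a reset on a set $A_\ell$ that meets $J$. In each other case we find an earlier function whose restriction is a maximizer, which contradicts uniqueness and the choice of $u$.

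A reset on a set disjoint from $J$ does not change the restriction. If $u$ is a mixture, then by convexity one of its two constituents restricts to a maximizer.

Suppose that $u$ is the compression of an earlier $u'$ on $B$ by $\psi$, and let $z'$ be the restriction of $u'$. The vectors $z$ and $z'$ agree outside $B$, and $(\sigma z'_x)_+\ge(\sigma z_x)_+$ for all $x$ and $\sigma$. So the terms of $H_J$ that belong to points outside $B$, or to other members of $\mathcal B$, are at least as large at $z'$ as at $z$. The remaining terms of $H_J(z')$ add up to
$$\sum_{\sigma=\pm1}\int_0^1h_\sigma(I_{\sigma,t})\,dt,\qquad\text{where }I_{\sigma,t}=\{x\in B\cap J:\sigma z'_x>t\}.$$
Put $\psi_\sigma(t)=\sigma\psi(\sigma t)$. As $\psi$ is strictly increasing, $I_{\sigma,t}=\{x\in B\cap J:\sigma z_x>\psi_\sigma(t)\}$. By substitution, the corresponding terms of $H_J(z)$ add up to
$$\sum_{\sigma=\pm1}\int_0^1h_\sigma(I_{\sigma,t})\,\psi_\sigma'(t)\,dt .$$
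Now $h_\sigma(I_{\sigma,t})\ge0$ by (3), and $\psi'_\sigma\le1$ almost everywhere. Hence $H_J(z')\ge H_J(z)$, which proves the claim.

*Step 3: the recursion.* If $u=u_0$, then $\Phi_J=0$. Otherwise $u=R_{\ell,\sigma}u'$, where $I=A_\ell\cap J$ is not empty. The points of $I$ affect at most $q$ of the maxima in $H_J$, each by at most $1$. Therefore
$$\Phi_J\le\sigma\sum_{x\in I}G_x+\frac\lambda2|I|+qb+\Phi_{J\setminus A_\ell}.$$
For fixed $\ell$ and $\sigma$, the sum over $I$ is independent of $\Phi_{J\setminus A_\ell}$. Summing over all choices of $\ell$ and $\sigma$ in (4), we obtain
$$\mu_J\le2\Big(1+2(4qm)^q\sum_{\ell:\,A_\ell\cap J\ne\emptyset}e^{\lambda^2|A_\ell\cap J|}\,\mu_{J\setminus A_\ell}\Big).\tag{5}$$
Let $d(J)$ be the number of indices $\ell$ in this sum, and put $Q=5N(4qm)^q$. We show by induction on $d(J)$ that $\mu_J\le2Q^{d(J)}e^{\lambda^2|J|}$. For $d(J)=0$ this follows from (5). Otherwise $d(J\setminus A_\ell)\le d(J)-1$ in every term, and (5) gives
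$$\mu_J\le2\big(1+4N(4qm)^q\big)Q^{d(J)-1}e^{\lambda^2|J|}\le2Q^{d(J)}e^{\lambda^2|J|}.$$

The deterministic terms of $H_S$ are nonnegative. By Jensen's inequality, the width of the sequence is therefore at most
$$\mathbb E\,\Phi_S\le\frac{\ln\mu_S}\lambda\le\lambda m+\frac{\ln(2Q^N)}\lambda\le\lambda m+\frac{\Lambda\ln(40m\Lambda)}\lambda .$$
Minimizing over $\lambda$ completes the proof. □

*Proof of Theorem 1.* By Lemma 2, each function in question is a member of the relevant class $\mathcal K_i$ plus a constant from $[-1,1]$. The constants add at most $\sqrt m$ to the width on a set of size $m$.

For (b) put $\Lambda=N$, and for (c) put $\Lambda=N(N+1)$. If a set of size $m$ is $\gamma$-shattered, then (2) and Lemma 4 give
$$\sqrt{2/\pi}\,\gamma m\le3\sqrt{m\Lambda\ln(40m\Lambda)}.$$
Hence $m\le a\ln(40m\Lambda)$ with $a=15\Lambda/\gamma^2$. Since $\ln(40m\Lambda)\le m/(2a)+\ln(80a\Lambda)$, it follows that
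$$m\le2a\ln(80a\Lambda)\le60\,\Lambda\gamma^{-2}\ln(35\Lambda/\gamma).$$

For (a), note that resets commute with mixtures, and that a reset on $A_\ell$ makes any earlier reset on $A_\ell$ redundant. So $\mathcal K_0$ is the convex hull of the *decision lists*
$$R_{\ell_1,e_1}\cdots R_{\ell_k,e_k}0,\qquad \ell_1,\dots,\ell_k\text{ distinct},\quad e_j=\pm1.\tag{6}$$
Such a list equals $1$, $0$, or $-1$ according to the sign of $\sum_je_j2^{-j}x_{\ell_j}$. It is thus a difference of two indicators of homogeneous halfspaces. These halfspaces form a class of VC dimension at most $N$. By Dudley's entropy integral, a class of VC dimension at most $N$ has Gaussian width $O(\sqrt{mN})$ on $m$ points [17, Chapter 8]. Taking the convex hull does not change the width, and (2) gives (a). □

The following result shows that (a) is tight, and that (b) and (c) are tight up to the logarithm, whenever $n^{-1/2}\le\gamma\le1/60$.

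**Theorem 5.** *Let $n\ge400$, $0<\gamma\le1/60$, and $k=\lfloor\min\{n/400,(60\gamma)^{-2}\}\rfloor$. Then*
$$\operatorname{fat}_\gamma(\mathcal F(\emptyset))\ge k\lfloor n/2\rfloor T\qquad\text{and}\qquad\operatorname{fat}_\gamma(\mathcal F^*(\emptyset))\ge k\,(\lfloor n/4\rfloor T)^2.$$
*The shattered patterns have at most one spike per input neuron, and they are separated at the common threshold $1/2$ with a margin greater than $\gamma$.*

For the proof we need a converse of Lemma 2. Fix a common resting potential $r\in(0,1)$ and measure voltages from $r$. An *ideal tree* is a rooted tree with the following data. Node $v$ has a Lipschitz curve $\tilde f_v$ such that $\tilde f_v(0)=0$ and $\tilde f_v(y)+y/2$ is nondecreasing. It also has finitely many ohmic or rectifying synapses $s$, each with a weight $w_s$, a curve $\tilde\varphi_s$, and a coordinate $\ell(s)$. The value $y_v(x)$ of the node is the unique solution of
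$$y+\tilde f_v(y)+\sum_{s\text{ on }v}w_sx_{\ell(s)}\tilde\varphi_s(y)=\bar y_v(x),\tag{7}$$
where $\bar y_v$ is the mean value of the children of $v$, or $0$ if $v$ is a leaf.

To make signals in a dendrite flow only toward the root, we scale the conductances geometrically. Scellier and Mishra [14] use this device for resistor networks.

**Lemma 6.** *For every ideal tree, $r+y_{\rm root}$ is a limit of functions computed by neurons on the same tree, with the same number of synapses and with rectangular pulses. Apart from leaks and constant currents, the curves of these neurons are positive multiples of $\tilde f_v(V-r)$ and $\tilde\varphi_s(V-r)$.*

*Proof.* Give a synapse with $\ell(s)=(i,\tau)$ the presynaptic neuron $i$, the pulse $\mathbf 1_{(0,1]}$, and the delay $T-1-\tau$. Then $0\le g_s\le w_s$ at all times, and $g_s=w_sx_{\ell(s)}$ on $(T-1,T]$. For $0<\delta\le1/24$ consider the system
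$$\delta\dot U_v=\bar U_v-U_v-\tilde f_v(U_v)-\sum_{s\text{ on }v}g_s(t)\tilde\varphi_s(U_v)+\delta\,(U_{{\rm parent}(v)}-U_v),\tag{8}$$
with $U(0)=0$ and with the last term omitted at the root. Multiply the equation of $v$ by a number $\pi_v$, where $\pi_{\rm root}=1$ and each of the $k_v$ children of $v$ gets the multiplier $\pi_v/(k_v\delta)$. The coupling between $v$ and a child then equals $\pi_v/k_v$ in both equations. So (8) is an instance of (1) for $V=r+U$.

Use the norm $\|U\|=\max_v4^{{\rm depth}(v)}|U_v|$. Let $y$ be a constant vector at which the right-hand side of (8) has norm at most $\xi$ throughout a time interval starting at $t_0$. Consider a node $v$ at which the norm of $U-y$ is attained. The deviation at each child is at most $|U_v-y_v|/4$, and that at the parent is at most $4|U_v-y_v|$. The monotonicity assumptions then give, for almost all $t$,
$$\delta\frac d{dt}\|U-y\|\le\Big(\frac14-\frac12+3\delta\Big)\|U-y\|+\xi\le-\frac18\|U-y\|+\xi .$$
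Hence $\|U(t)-y\|\le e^{-(t-t_0)/(8\delta)}\|U(t_0)-y\|+8\xi$.

With $y=0$ on $[0,T-1]$, this bounds $U(T-1)$ independently of $\delta$. On $(T-1,T]$, take for $y$ the values (7), for which $\xi=O(\delta)$. It follows that $U(T)\to y$ as $\delta\to0$. □

Put $\rho_0=\min\{r,1-r\}$. Ideal trees perform the three operations, scaled by $\rho_0$, to any accuracy:

- A node without currents, placed above repeated copies of two subtrees, forms any mixture with rational $p$.
- A node with one child and one ohmic synapse with curve $y-\rho_0e$ performs $R_{\ell,e}$ in the limit of large weight.
- After an arbitrarily small change, a compressing function $\psi$ has a Lipschitz inverse. The curve $y\mapsto\rho_0\psi^{-1}(y/\rho_0)-y$ is then nondecreasing and Lipschitz. It performs the compression on $X$ when used as a membrane current, and on $A_\ell$ when used as a rectifying synapse.

Node values depend continuously on those of the children, so these approximations can be composed. In particular, $r+\rho_0\mathcal K_0$ lies in the closure of $\mathcal F(\emptyset)$, and $r+\rho_0\mathcal K(\{A_1,\dots,A_N\})$ lies in the closure of $\mathcal F^*(\emptyset)$. If all monotone channels are available, the choice $r=1/2$ shows that Lemma 2 is exact up to a factor of two in scale.

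*Proof of Theorem 5.* We first find a set $Y$ of patterns on $\lfloor n/2\rfloor$ of the input neurons on which the operations produce every function with values in $[-1/7,1/7]$.

In the passive case, let $Y$ consist of the $\lfloor n/2\rfloor T$ patterns with a single spike. One reset per pattern assigns any values to them.

With rectifying synapses, take two disjoint groups of $\lfloor n/4\rfloor$ neurons. Let $Y$ consist of the patterns $(\ell,\ell')$ with one spike $\ell$ from the first group and one spike $\ell'$ from the second. Start with the zero function, and carry out the following for each $\ell$ in turn.

1. Apply $R_{\ell,1}$.
2. For each $\ell'$, compress on $A_{\ell'}$ by $y\mapsto\min\{y,c_{\ell\ell'}\}$, where $c_{\ell\ell'}\in[1/2,1]$.
3. Replace $u$ by $\frac47u+\frac37R_{\ell,-1}u$.

Patterns of $Y$ with a different first spike have values in $[-1/7,1/7]$ and are unaffected. The pattern $(\ell,\ell')$ receives the value $\frac47(c_{\ell\ell'}-\frac34)$, which can be any number in $[-1/7,1/7]$.

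Next we trade margin for capacity, using a representation of Kashin's type [7]. Put $M=100k$, and let $\Gamma\in\{-1,1\}^{M\times k}$ be uniformly random with rows $\Gamma_l$. Khintchine's inequality [16] gives $\mathbb E|\langle\Gamma_l,a\rangle|\ge1/\sqrt2$ for every unit vector $a$. By symmetrization and contraction [11, Chapters 4 and 6],
$$\mathbb E\sup_{\|a\|_2=1}\Big(\mathbb E|\langle\Gamma_1,a\rangle|-\frac1M\|\Gamma a\|_1\Big)\le\frac2M\,\mathbb E\Big\|\sum_l\Gamma_l\Big\|_2\le2\sqrt{k/M}=\frac15 .$$
So we can fix $\Gamma$ with $\|\Gamma a\|_1/M\ge\|a\|_2/2$ for all $a$. The left side is the support function of the convex set $\{\Gamma^{\top}\xi/M:\xi\in[-1,1]^M\}$. This set therefore contains the Euclidean ball of radius $1/2$.

Index $2M\le n/2$ of the unused input neurons by pairs $(l,\sigma)\in\{1,\dots,M\}\times\{-1,1\}$, and identify each with its spike at time $0$. For $y\in Y$ and $j\in\{1,\dots,k\}$, let the pattern $(y,j)$ consist of $y$ and the spikes $(l,-\Gamma_{lj})$, $l=1,\dots,M$. Given labels $\varepsilon(y,j)=\pm1$, choose $\xi(y)\in[-1,1]^M$ with
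$$\Gamma^\top\xi(y)/M=\varepsilon(y,\cdot)/(2\sqrt k).$$
By the first part there are functions $u_{l,\sigma}$, independent of the new neurons, with $u_{l,\sigma}(y)=\sigma\xi_l(y)/7$. Put
$$u=\frac1{2M}\sum_{l,\sigma}R_{(l,\sigma),0}\,u_{l,\sigma}.$$
A reset to $0$ is the shunting veto of Koch, Poggio, and Torre [9]. On the pattern $(y,j)$, only the terms with $\sigma=\Gamma_{lj}$ escape it. Hence $u(y,j)=\varepsilon(y,j)/(28\sqrt k)$. By Lemma 6 with $r=1/2$, neurons approximate $\frac12+\frac12u$, whose margin is $1/(56\sqrt k)>\gamma$. □

Although monotone channels add at most a logarithmic factor to the dimension in this range, they can improve the margin of a particular function exponentially.

**Proposition 7.** *Neurons with monotone channels and ohmic synapses compute the parity of $x$ with any margin less than $1/(16N)$. A passive neuron with ohmic synapses that computes parity has margin at most $2^{-N}$.*

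*Proof.* Write $|x|$ for the number of spikes. Averages of single resets give the functions $|x|/N$ and $-|x|/(2N)$. A compression with slopes alternating between $1$ and $0$ turns the first into $\lceil|x|/2\rceil/N$. The mean of this function and $-|x|/(2N)$ is $(|x|\bmod2)/(4N)$. Now apply Lemma 6 with $r=1/2$.

A decision list (6) is a signed sum of indicators of subcubes of dimensions $N-1,\dots,N-k$. The function $(-1)^{|x|}$ sums to zero on every subcube of positive dimension. So $|\sum_x(-1)^{|x|}u(x)|\le1$ for all $u\in\mathcal K_0$, and adding a constant to $u$ does not change the sum. A margin of $\gamma$ would make its absolute value at least $2^N\gamma$. □

## 5 Dendrites with a Regenerative Current

We now show that the hypothesis of Theorem 1 cannot be relaxed by a single channel, however narrow or shallow its region of negative slope.

**Theorem 8.** *Let $f$ be a regenerative channel. There are $r\in(0,1)$ and $\rho>0$, depending only on $f$, such that the following holds for all $n$, $T$, and $0<\gamma<\rho$.*

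(a) *Every $F:X\to[r-\rho,r+\rho]$ with $F(0)=r$ lies in the closure of $\mathcal F(\{f\})$. In particular, $\operatorname{fat}_\gamma(\mathcal F(\{f\}))\ge2^N-1$.*

(b) *For $1\le k\le2^{\lfloor N/4\rfloor}$, the neurons over $\{f\}$ with at most $kN$ ohmic synapses $\gamma$-shatter a set of $k\lfloor N/2\rfloor$ patterns.*

*Proof.* The idea is to store the function in a passive tree at a tiny amplitude and to amplify it on the way to the soma.

Since $f$ is absolutely continuous and fails to be nondecreasing on $[0,1]$, it has a negative derivative at some $r\in(0,1)$. Put $\tilde f(y)=f(r+y)-f(r)$. There are $\kappa,\rho>0$ with $\tilde f(y)/y\le-\kappa$ for $0<|y|\le\rho$. Choose $\epsilon>0$ such that $\epsilon\tilde f$ has Lipschitz constant at most $1/2$, and put $\chi(y)=y+\epsilon\tilde f(y)$. Then $\chi$ is an increasing homeomorphism of $\mathbb R$, and
$$1/2\le\chi(y)/y\le1-\epsilon\kappa\qquad\text{for }0<|y|\le\rho .$$
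So the iterates $\chi^D$ tend to $0$ uniformly on $[-\rho,\rho]$.

By (7), a chain of $D$ nodes with membrane current $\epsilon\tilde f$ applies the continuous map $\chi^{-D}$ to the value of the tree below it. In view of Lemma 6, it suffices to approximate $\chi^D(F-r)$ by a passive ideal tree. By taking $D$ large, we may assume that this function is as small as we wish.

For (a), let $P$ be a nonempty set of coordinates. Reset to $e_P\in[-1,1]$ on every $\ell\in P$, and then reset to $0$ on every $\ell\notin P$. The result is $e_P$ times the indicator of the nonzero patterns whose support lies in $P$. With respect to inclusion, these $2^N-1$ indicators form a triangular system, so they are a basis of the functions vanishing at $0$. As the $e_P$ vary, the average over all $P$ thus takes every sufficiently small value in this space.

For (b), set aside $\lfloor N/2\rfloor$ coordinates as addresses, and form $\lfloor N/4\rfloor$ disjoint pairs from the others. Choose $k$ distinct code words, each consisting of one coordinate from every pair. The pattern $(\ell,j)$ consists of the address $\ell$ and the $j$-th code word. Branch $j$ resets to $e_{\ell j}$ on each address $\ell$, and then resets to $0$ on each paired coordinate outside the $j$-th code word. This takes at most $N$ synapses. The mean of the $k$ branches has the value $e_{\ell j}/k$ on the pattern $(\ell,j)$. So all sufficiently small values can be prescribed on these patterns, and the chain amplifies them to $\pm\rho$. □

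Together with Theorem 1, this classifies all sets of channels.

**Corollary 9.** *Let $\mathcal C$ be a set of channels. If all its members are monotone, then $\operatorname{fat}_\gamma(\mathcal F(\mathcal C))=O(N\log N)$ for every fixed $\gamma>0$. Otherwise there is a $\gamma>0$ such that $\operatorname{fat}_\gamma(\mathcal F(\mathcal C))\ge2^N-1$ for all $N$.*

## 6 Networks of Arbitrary Depth

Consider a directed graph with $K$ edges, called connections. Its sources are the input nodes. Every other node may be any neuron with monotone channels and ohmic synapses, and each connection may form any number of synapses. A neuron fires at time $t\in\{1,\dots,T\}$ if $V_{\rm soma}(t)\ge\theta$. As in [15], one may instead keep only the first such spike, which does not affect the upper bounds below. The *label* of a run is a fixed $\{0,1\}$-valued function of the spike trains, for example whether an output node fires before a deadline.

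A network assigns a label *with margin* $\gamma$ if that label is unchanged when the thresholds are perturbed by at most $\gamma$, separately for each node and each time. The *$\gamma$-dimension* of the graph is the largest size of a set of inputs on which every labeling is assigned with margin $\gamma$ by some choice of the neurons. This is the VC dimension of a partial concept class. It therefore characterizes the sample complexity of learning from examples that some network labels with margin $\gamma$ [2].

**Theorem 10.** *Let $0<\gamma\le1/2$. The $\gamma$-dimension of a feedforward graph with $K$ connections is*
$$O\big(KT\gamma^{-2}\log^3(KT/\gamma)\big),$$
*regardless of its depth. For graphs with cycles, the bound holds with an additional factor $T$.*

*Proof.* We use the following covering bound ([1], [3, Theorem 12.8]). If a class has values in $[-2,2]$ and $\operatorname{fat}_{\gamma/4}$ at most $d\ge1$, then on any $m$ points it has a $\gamma$-cover in the maximum norm of size $\exp(O(d\log^2(m/\gamma)))$.

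A neuron starts at rest, and its response is causal and invariant under time shifts. Hence $V_{\rm soma}(t)=F(x^{(t)})$, where $x^{(t)}$ consists of the presynaptic spikes before time $t$, each delayed by $T-t$. The same function $F$ serves for all $t$.

Fix $m$ network inputs, and go through the nodes in topological order. Suppose that spike trains for all $m$ inputs have been chosen at the $n_j$ predecessors of node $j$. They determine at most $mT$ patterns $x^{(t)}$. On these, fix a $\gamma$-cover of all functions $F-\theta$. By Theorem 1, the logarithm of its size is
$$O\big(n_jT\gamma^{-2}\log(KT/\gamma)\log^2(mT/\gamma)\big).$$
Choosing an element of the cover and comparing its entries with $0$ defines spike trains for node $j$. A choice at every node defines a labeling of the $m$ inputs.

Given an actual network, choose at each node an element of the cover within $\gamma$ of that node's own function $F-\theta$. For each input, the resulting spike trains form a run of the network with thresholds perturbed by at most $\gamma$. So every labeling assigned with margin $\gamma$ arises from some sequence of choices. Since $\sum_jn_j=K$, all $2^m$ labelings can arise only if
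$$m=O\big(KT\gamma^{-2}\log(KT/\gamma)\log^2(mT/\gamma)\big).$$
This implies the first claim.

If the graph has cycles, go through the pairs (time, node) in order of time, and take a separate cover on $m$ patterns for each pair. This is possible because the potential at time $t$ depends only on earlier spikes. There are now $T$ covers per node, which gives the additional factor. □

The feedforward bound cannot be improved by more than the logarithmic factors. By Theorem 5, a single passive neuron with $K$ inputs, labeled by whether $V_{\rm soma}(T)\ge\theta$, has $\gamma$-dimension $\Omega(KT/\gamma^2)$ for $K^{-1/2}\le\gamma\le1/60$.

## 7 Discussion

The margin is essential to the classification. The proof of Theorem 8(a) shows that even passive neurons have pseudo-dimension at least $2^N-1$, so that dimension does not separate passive from active dendrites. The same explanation applies to the universality of saturating branches found in [4]. Computing all monotone Boolean functions requires shattering the middle layer of $\{0,1\}^N$. By Theorem 1(b), dendrites with monotone channels and ohmic synapses can do this only at a margin of $O(N^{5/4}2^{-N/2})$. With a regenerative channel, the margin can be constant. By Theorem 8(b), the number of stored patterns then grows at least in proportion to the number of synapses, up to exponential size.

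Our bounds and those of [15] make different assumptions. There, spike times are real, decisions are exact, and the number of parameters is limited. Here the number of parameters is unlimited, while time and voltage have finite resolution. Neither resolution can be dropped: the lower bounds grow with $T$, and the pseudo-dimension is exponential.

The upper bounds hold for all parameter values, and hence for realistic ones. The lower bounds use the freedom of the model. Their conductances span many orders of magnitude, and one axon may form synapses with different reversal potentials. Theorem 8 also uses constant currents to hold the amplifying compartments at rest, and transient potentials may leave $[0,1]$. The last two features disappear for a bistable membrane with $f(0)\le0\le f(1)$, $f(r)=0$, and $f'(r)<0$.

## 8 Conclusion

We have bounded the sample complexity of the compartmental neuron without counting its parameters. At a fixed margin it is almost linear in the size of the input when the channels are monotone, almost quadratic when synapses may rectify, and exponential once any channel has a region of negative slope. Within this model, monotone channels are exactly those for which small bounds independent of the dendrite exist.

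Two questions remain open. The first is whether the logarithms in Theorem 1(b) and (c) can be removed. The second concerns channels with gating variables of their own, as in the Hodgkin–Huxley equations. Lemma 2 does not apply to them, and we do not know which condition on the kinetics should take the place of monotonicity.
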